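# Hölder calmness of minimal points and the codimension of the ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a closed convex set in a Banach space, ordered by a nonzero closed convex pointed cone, we characterize Hölder calmness of minimal points under several classes of perturbations. The characterization holds at each minimal point near which the minimal points are not dense in the set. For closed convex perturbations the criterion is power growth of a containment function. For perturbations that approximate $j$-dimensional simplices it is the same growth together with the inequality $j\ge\operatorname{codim}\mathcal K$, where $\mathcal K$ is the cone. For bounded convex bodies in a Hilbert space and cones of infinite codimension, the criterion for deformations with $\kappa$-Lipschitz displacement is the same growth together with $\kappa\le1$. The sufficient conditions extend theorems of Bednarczuk to cones with empty interior.

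**Keywords:** vector optimization, Hölder calmness, containment property, cones with empty interior

## 1. Introduction

This paper concerns the distance from the minimal points of a perturbed set to those of the original set. The aim is to decide when this distance obeys a Hölder bound, whether or not the ordering cone has interior points.

Bednarczuk (2002a, Theorem 3.1) proved such a bound for a convex set whose containment rate grows like a power, under a weak compactness assumption; see also Bednarczuk (2002b, 2007). Other conditions for Hölder or Lipschitz stability were given by Hu and Xue (2016), Xue (2020) and, for ideal efficiency, Uderzo (2023). Convergence of minimal points of convex sets was studied by Lucchetti and Miglierina (2004) and Miglierina and Molho (2005). Theorem 5.1 of Bednarczuk (2002a) is formulated for cones with possibly empty interior. However, except in a degenerate case, its hypotheses force the interior to be nonempty (Remark 3.1 below).

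There is a real obstacle here. Order the plane by a horizontal ray, remove a thin horizontal strip from a disc, and put back one point of the strip. That point is now minimal, wherever it lies. We show that the codimension of the cone determines exactly in which dimension such gaps must be excluded.

Theorem 3.1 gives Hölder calmness for cones of finite codimension, which include all ordering cones in $R^n$. It has no compactness assumption, and its case of codimension zero contains both calmness theorems of Bednarczuk (2002a), up to constants and the size of neighbourhoods. Theorem 4.1 treats arbitrary cones in Banach spaces, for convex perturbations and for certain deformations of convex bodies. Sections 5 and 6 contain the converse results, which lead to the characterization in Theorem 7.1. We know of no earlier characterization of this kind.

Let $Y$ and $U$ be real normed spaces, let $B$ be the **closed** unit ball of $Y$, and let $\mathcal K\neq\{0\}$ be a closed convex pointed cone in $Y$ with dual cone $\mathcal K^*$. For $C\subset Y$ put
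$$Min_C=\{y\in C\mid C\cap(y-\mathcal K)=\{y\}\}.$$
Given $\Gamma:U\rightrightarrows Y$, we write
$$M(u)=Min_{\Gamma(u)},\qquad A=\Gamma(u_0),\qquad t_i=t_i(u)=L_i\|u-u_0\|^{q_i}\quad(i=1,2),$$
where $L_i,q_i>0$. We fix $y_0\in Min_A$, and $V$ denotes a neighbourhood of $y_0$. The upper and lower pseudo-Hölder conditions on $V$ require that, for $u$ near $u_0$,

(H1) $\quad\Gamma(u)\cap V\subset A+t_1B$,

(H2) $\quad A\cap V\subset\Gamma(u)+t_2B$.

The mapping $M$ is *Hölder calm of order $q$* if, for some $L$, we have $d(y,M(u_0))\le L\|u-u_0\|^q$ whenever $y\in M(u)$ and $(u,y)$ is near $(u_0,y_0)$.

We call $y_0$ *degenerate* if all points of $A$ near $y_0$ lie in $\operatorname{cl}Min_A$. In that case (H1) alone gives calmness of order $q_1$. A convex set with interior points has no degenerate minimal points.

A *deformation of $A$ of order $q$* is a mapping $\Gamma(u)=(I+h_u)(A)$, where $h_u:Y\to Y$ and $\sup\|h_u\|\le L\|u-u_0\|^q$. It satisfies (H1) and (H2) with $q_1=q_2=q$. We call it continuous, or $\kappa$-Lipschitz, if every $h_u$ is.

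## 2. Containment depth and the codimension of a cone

For $D\subset Y$ define the *containment depth*
$$\rho_D(y)=d\big(y,\,Y\setminus(D+\mathcal K)\big).$$
Thus $y+rB\subset D+\mathcal K$ for $0\le r<\rho_D(y)$. If $D\subset A$, $\eta\in Min_A$ and $k\in\mathcal K\setminus\{0\}$, then $\eta-k\notin D+\mathcal K$. So for $D\subset A$ the function $\rho_D$ is finite, is 1-Lipschitz and vanishes on $Min_A$.

The depth is modelled on Bednarczuk's containment property. Her containment *rate* asks that a ball fit into one translate of $\mathcal K$. Here the ball may be covered by many translates, which is possible when $\operatorname{int}\mathcal K=\emptyset$. For cones with interior points, a similar distance occurs in the theory of merit functions (Liu, Ng and Yang, 2009; Han, 2026).

**Definition 2.1** Let $p>0$. Condition $(C_p)$ holds on $V$, with constant $c>0$, if
$$\rho_{A\cap V}(a)\ge c\,d(a,Min_A)^p\qquad\text{for all }a\in A\text{ near }y_0 .$$

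**Proposition 2.1** *If $A$ is convex and $(C_p)$ holds on a bounded neighbourhood $V$ of $y_0$, then it holds on every neighbourhood $V'$ of $y_0$.*

*Proof.* Let $V\subset y_0+RB$ and $y_0+2R'B\subset V'$ with $0<R'\le R$, and put $\lambda=R'/R$. For $a\in A\cap(y_0+R'B)$ we have $(1-\lambda)a+\lambda(A\cap V)\subset A\cap V'$. Hence $\rho_{A\cap V'}(a)\ge\lambda\rho_{A\cap V}(a)$. ∎

In this situation we simply say that $(C_p)$ holds.

**Proposition 2.2** *Assume (H1) and $(C_p)$ on $V$. Suppose that $\rho_{A\cap V}(y)\le\Lambda t_2$ whenever $y\in M(u)$, $u\ne u_0$ and $(u,y)$ is near $(u_0,y_0)$. Then, for $y\in M(u)$ and $(u,y)$ near $(u_0,y_0)$,*
$$d(y,M(u_0))\le t_1+\Big(\frac{t_1+\Lambda t_2}{c}\Big)^{1/p}.\tag{1}$$
*In particular, $M$ is Hölder calm of order $\min\{q_1,\min\{q_1,q_2\}/p\}$.*

*Proof.* The case $u=u_0$ is trivial. Otherwise choose $a\in A$ with $\|y-a\|\le t_1$. Then $a$ is near $y_0$, and
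$$c\,d(a,Min_A)^p\le\rho_{A\cap V}(a)\le t_1+\Lambda t_2.\qquad∎$$

**Definition 2.2** We write $\operatorname{codim}\mathcal K=m<\infty$ if $Y_0=\mathcal K-\mathcal K$ is a closed subspace of codimension $m$ and $\mathcal K$ has an interior point relative to $Y_0$. In all other cases we put $\operatorname{codim}\mathcal K=\infty$.

Codimension zero means $\operatorname{int}\mathcal K\ne\emptyset$. In $R^n$ we recover the usual codimension. The positive cones of $c_0$ and of infinite-dimensional spaces $L^\nu$, $1\le\nu<\infty$, have infinite codimension.

The next fact is a form of the description of compactly epi-Lipschitzian convex sets by Borwein, Lucet and Mordukhovich (2000). We prove it in order to keep track of the dimension.

**Proposition 2.3** *Let $Q$ be a compact subset of a finite-dimensional subspace $F$ with $\dim F<\operatorname{codim}\mathcal K$. Then $\mathcal K+Q$ is closed and has empty interior.*

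*Proof.* Closedness follows from the compactness of $Q$. Suppose that $x+\alpha B\subset\mathcal K+Q$ for some $x$, some $\alpha>0$ and some compact subset $Q$ of a finite-dimensional subspace $F$. Take $F$ of least dimension with this property. It suffices to show that $\operatorname{codim}\mathcal K=\dim F$.

Clearly $Y=Y_0+F$. Suppose that $0\ne v=k_1-k_2\in F$ with $k_1,k_2\in\mathcal K$. Write $F=F'\oplus\operatorname{span}\{v\}$. Then $Q\subset Q'+[-b,b]v$ for some $b>0$ and some compact $Q'\subset F'$. Therefore
$$\mathcal K+Q\subset\mathcal K+Q'-b(k_1+k_2),$$
which contradicts the choice of $F$. Hence $Y=Y_0\oplus F$.

The projection $\pi$ onto $F$ along $Y_0$ maps $x+\alpha B$ into $Q$. So $\pi$ is continuous and $Y_0$ is closed. If $z\in Y_0\cap\alpha B$ and $x+z=k+w$ with $k\in\mathcal K$, $w\in Q$, then $w=\pi x$. Thus $x-\pi x$ is an interior point of $\mathcal K$ relative to $Y_0$. ∎

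## 3. Hölder calmness of minimal points for cones of finite codimension

Let $\Delta_j=\{s\in R^{j+1}_+\mid s_0+\dots+s_j=1\}$.

**Definition 3.1** The mapping $\Gamma$ satisfies the *lower pseudo-Hölder condition in dimension $j$* on $V$, denoted $(\mathrm{H2})_j$, if the following holds for $u\neq u_0$ near $u_0$. For all $a_0,\dots,a_j\in A\cap V$ there is a continuous $\psi:\Delta_j\to\Gamma(u)+\mathcal K$ with
$$\Big\|\psi(s)-\sum_i s_ia_i\Big\|\le t_2\qquad(s\in\Delta_j).$$

Condition (H2) implies $(\mathrm{H2})_0$, and $(\mathrm{H2})_{j+1}$ implies $(\mathrm{H2})_j$.

**Proposition 3.1** *Each of the following implies $(\mathrm{H2})_j$ with order $q_2$.*

(i) *(H2) holds and the sets $\Gamma(u)+\mathcal K$ are convex.*

(ii) *$\Gamma(u)=f(u,X)$, where $X$ is a convex subset of a normed space, $f(u_0,\cdot)$ is $\mathcal K$-convex, and $f(u,\cdot)-f(u_0,\cdot)$ is continuous and bounded in norm by $t_2$.*

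(iii) *(H2) holds, $A\cap V$ is convex, and there is $\lambda$, independent of $u$, with the following property. For $0\le i<j$, each continuous map of the $i$-sphere into $\Gamma(u)$ with image of diameter $\delta$ extends to a continuous map of the $(i+1)$-ball into $\Gamma(u)$ with image of diameter at most $\lambda\delta$.*

*Proof.* Put $\varphi(s)=\sum s_ia_i$.

(i) Take $\psi(s)=\sum s_i\gamma_i$, where $\gamma_i\in\Gamma(u)$ and $\|\gamma_i-a_i\|\le t_2$.

(ii) Let $a_i=f(u_0,x_i)$ and $x(s)=\sum s_ix_i$. Since $\varphi(s)-f(u_0,x(s))\in\mathcal K$, we may take
$$\psi(s)=\varphi(s)+f(u,x(s))-f(u_0,x(s)).$$

(iii) Triangulate $\Delta_j$ so that $\varphi$ maps each cell onto a set of diameter at most $t_2$. Define $\psi$ at the vertices by (H2), and put $c_0=1$. Suppose that $\psi$ maps the $i$-skeleton into $\Gamma(u)$ with $\|\psi-\varphi\|\le c_it_2$. The image of the boundary of an $(i+1)$-cell has diameter at most $(2c_i+1)t_2$. So $\psi$ extends to the $(i+1)$-skeleton with $c_{i+1}=\lambda(2c_i+1)+c_i+1$. This gives $(\mathrm{H2})_j$ with constant $c_jL_2$. ∎

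**Theorem 3.1** *Let $Y$ be a normed space and let $\operatorname{codim}\mathcal K=m<\infty$. Suppose that (H1), $(\mathrm{H2})_m$ and $(C_p)$ hold on $V$. Then (1) holds with $\Lambda$ depending only on $Y$ and $\mathcal K$.*

*Proof.* Write $Y=Y_0\oplus F$ with $\dim F=m$, and let $\pi$ be the continuous projection onto $F$ along $Y_0$. Choose a unit vector $e\in\mathcal K$ and $\alpha\in(0,1)$ with
$$e+(\alpha B\cap Y_0)\subset\mathcal K\setminus\{0\}.$$
Choose affinely independent $v_0,\dots,v_m\in B\cap F$ whose convex hull $S$ contains $\beta B\cap F$ for some $\beta>0$. For $m=0$ take $v_0=0$ and $\beta=1$. The map $v(s)=\sum s_iv_i$ is a homeomorphism of $\Delta_m$ onto $S$. Put
$$\Lambda=2\max\{\|\pi\|/\beta,\ \|I-\pi\|/\alpha\}.$$

Let $u\neq u_0$ be near $u_0$, and suppose that $\rho_{A\cap V}(y)>r:=\Lambda t_2$. By Proposition 2.2 it is enough to prove that $y\notin M(u)$. There are $a_i\in A\cap V$ and $k_i\in\mathcal K$ with
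$$y+\tfrac r2(v_i-e)=a_i+k_i\qquad(i=0,\dots,m).$$
Take $\psi$ from $(\mathrm{H2})_m$ and write $\psi(s)=\sum s_ia_i+h(s)$, so that $\|h(s)\|\le t_2$.

The continuous map $-\frac2r\pi h$ has values in $\beta B\cap F\subset S$. Brouwer's theorem, applied to $v^{-1}\circ(-\frac2r\pi h)$, gives $s\in\Delta_m$ with $\frac r2v(s)=-\pi h(s)$. For this $s$,
$$y-\psi(s)=\frac r2\Big(e-\frac2r(I-\pi)h(s)\Big)+\sum_i s_ik_i .$$
The first term lies in $\mathcal K\setminus\{0\}$ by the choice of $\Lambda$. Since $\psi(s)\in\Gamma(u)+\mathcal K$ and $\mathcal K$ is pointed, we get $y\in\Gamma(u)+(\mathcal K\setminus\{0\})$. Hence $y\notin M(u)$. ∎

**Remark 3.1** In Theorems 3.1 and 5.1 of Bednarczuk (2002a), the set $A$ is convex and (H1), (H2) hold. Let $a\in A$ be near $y_0$ and put $\varepsilon=d(a,Min_{A\cap V})$. By convexity, points of $Min_{A\cap V}$ interior to $V$ belong to $Min_A$. So $d(a,Min_A)\le\varepsilon$.

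Let $0<r<c\varepsilon^p$. The growth assumption of the first theorem gives $\eta\in A\cap V$ with $a-\eta+rB\subset\mathcal K$. That of the second gives $\eta\in A\cap V$ with $\theta(a-\eta)\ge r$ for all $\theta$ in a base of $\mathcal K^*$ which is bounded in norm, say by $b$. By the bipolar theorem, $a-\eta+(r/b)B\subset\mathcal K$.

In both cases $(C_p)$ holds on $V$, and $\operatorname{int}\mathcal K\ne\emptyset$ unless $y_0$ is degenerate. Thus, at nondegenerate points, both calmness statements follow from the case $m=0$ above, without their weak compactness assumptions.

## 4. Hölder calmness of minimal points for arbitrary cones

We need a cancellation law of the type introduced by Rådström (1952); see Durea and Florea (2023) for conic versions. The proof is the usual iteration from the open mapping theorem.

**Proposition 4.1** *Let $E$ be a bounded closed convex set in a Banach space $Y$, and let $0<t<r$. If $y+rB\subset E+\mathcal K+tB$, then $y+(r-t)B\subset E+\mathcal K$.*

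*Proof.* We may assume $y=0$. Put $\theta=t/r$. Starting from $z_0\in rB$, choose $e_n\in E$, $k_n\in\mathcal K$ and $z_{n+1}\in rB$ with $z_n=e_n+k_n+\theta z_{n+1}$. Then
$$z_0=\sum_{n<N}\theta^ne_n+\sum_{n<N}\theta^nk_n+\theta^Nz_N .$$
The series $(1-\theta)\sum\theta^ne_n$ converges to a point of $E$. Hence $\sum\theta^nk_n$ also converges, and its sum lies in $\mathcal K$. So $(1-\theta)z_0\in E+\mathcal K$. ∎

**Theorem 4.1** *Let $Y$ be a Banach space, and let (H1) and $(C_p)$ hold on $V$. Assume one of the following for all $u$ near $u_0$.*

(i) *$V$ is bounded, and there is a closed convex set $E(u)\subset\Gamma(u)+\mathcal K$ with $A\cap V\subset E(u)+t_2B$. Such a set exists if (H2) holds and $\Gamma(u)$ or $\Gamma(u)+\mathcal K$ is closed and convex.*

(ii) *$A\cap V$ is convex with nonempty interior, and $(I+h_u)(A\cap V)\subset\Gamma(u)+\mathcal K$ for a map $h_u:A\cap V\to t_2B$. Moreover, either $h_u$ is a contraction, or $h_u$ is continuous with relatively compact range, or $h_u$ is nonexpansive and $Y$ is uniformly convex.*

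*Then (1) holds for some $\Lambda$. In case (i) one can take $\Lambda=1$.*

*Proof.* Let $y\in M(u)$, $u\ne u_0$. We check the hypothesis of Proposition 2.2.

(i) Intersecting $E(u)$ with a large ball, we may assume that it is bounded. If $\rho_{A\cap V}(y)>r>t_2$, then $y+rB\subset E(u)+\mathcal K+t_2B$. By Proposition 4.1, $y-k\in\Gamma(u)+\mathcal K$ for all small $k\in\mathcal K$. This contradicts the minimality of $y$. Hence $\rho_{A\cap V}(y)\le t_2$.

(ii) Let $x_0+r_0B\subset A\cap V$ with $r_0>0$. Fix a unit vector $k_0\in\mathcal K$ and put $b=\|y_0-x_0\|+2$. Assume $\|y-y_0\|\le1$, so that $\rho_{A\cap V}(y)\le1$. For $0<r<\rho_{A\cap V}(y)$ there are $a\in A\cap V$ and $k\in\mathcal K$ with
$$y+\frac rb(y-x_0-k_0)=a+k .$$
Put $\lambda=r/(r+b)$ and $z=(1-\lambda)a+\lambda x_0$. Then
$$y-z=(1-\lambda)k+\lambda k_0\in\mathcal K\setminus\{0\},\qquad z+\lambda r_0B\subset A\cap V .$$
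Suppose that $\lambda r_0\ge t_2$. Then $x\mapsto z-h_u(x)$ maps the ball $z+t_2B$ into itself. It has a fixed point by the theorem of Banach, Schauder or Browder (1965), respectively. So $z\in\Gamma(u)+\mathcal K$, which contradicts the minimality of $y$.

Therefore $rr_0/(1+b)\le\lambda r_0<t_2$, and we may take $\Lambda=(1+b)/r_0$. ∎

## 5. Necessity of the containment condition

We use the fact that a unique minimizer of some $f\in\mathcal K^*$ on a set is a minimal point of that set.

**Proposition 5.1** *Let $D$ be a bounded closed convex set in a Banach space $Y$. Let $a\in D$ and $\rho_D(a)<r$.*

(i) *There is $f\in\mathcal K^*$ with $\|f\|=1$ and $f(a)<\inf_Df+r$.*

(ii) *Some $z\in a+rB$ is a minimal point of the closed convex set $\operatorname{conv}(D\cup\{z\})$.*

(iii) *For each $\kappa>0$ there is a $\kappa$-Lipschitz map $h:Y\to3rB$ such that $(I+h)(D)$ has a minimal point in $a+(4r/\kappa)B$.*

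*Proof.* If $a+rB\subset\operatorname{cl}(D+\mathcal K)$, then Proposition 4.1 with $t\to0$ gives $\rho_D(a)\ge r$. So some $z\in a+rB$ lies outside $\operatorname{cl}(D+\mathcal K)$. Separation gives a unit functional $f\in\mathcal K^*$ with $f(z)<\inf_Df$. This proves (i).

The set $\operatorname{conv}(D\cup\{z\})$ is closed because $D$ is closed, convex and bounded. On it $f$ has the unique minimizer $z$. This proves (ii).

By (i) and the variational principle of Ekeland (1974), there is $a'\in D$ with $\|a'-a\|\le4r/\kappa$, $f(a')\le f(a)$ and
$$f(x)\ge f(a')-\tfrac\kappa4\|x-a'\|\qquad(x\in D).$$
Take a unit vector $w$ with $f(w)\ge1/2$, and put $h(x)=\min\{\kappa\|x-a'\|,3r\}\,w$. Then $h(a')=0$, and for $x\in D\setminus\{a'\}$,
$$f(x+h(x))-f(a')\ge-\min\{\tfrac\kappa4\|x-a'\|,r\}+\tfrac12\min\{\kappa\|x-a'\|,3r\}>0 .$$
So $a'$ is minimal in $(I+h)(D)$. ∎

**Theorem 5.1** *Let $A$ be a closed convex set in a Banach space, and let $p\ge1$, $q>0$. Suppose that $(C_p)$ fails at $y_0$. Then there is $\Gamma:R\rightrightarrows Y$ with closed convex values and $\Gamma(0)=A$, satisfying (H1) and (H2) with order $q$, for which $M$ is not Hölder calm of order $q/p$ at $(0,y_0)$.*

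*If $A$ is bounded, then for each $\kappa>0$ this calmness also fails for some $\kappa$-Lipschitz deformation of order $q$.*

*Proof.* Let $V$ be a closed ball centred at $y_0$, chosen to contain $A$ if $A$ is bounded. Put $D=A\cap V$. There are $a_n\in D$ with $a_n\to y_0$ and
$$\rho_D(a_n)<r_n:=\frac{d(a_n,Min_A)^p}{n}.$$
The numbers $u_n=r_n^{1/q}$ are positive and tend to zero. We keep a subsequence along which they are distinct.

Let $\Gamma(u_n)$ be the set given for $a_n$ and $r_n$ by Proposition 5.1(ii), or by Proposition 5.1(iii) for the second assertion. Put $\Gamma(u)=A$ for all other $u$. Then $\Gamma$ is of the required type.

There are $y_n\in M(u_n)$ with $\|y_n-a_n\|\le br_n$, where $b$ does not depend on $n$. Hence $y_n\to y_0$ and
$$\frac{d(y_n,M(0))}{u_n^{q/p}}\ge n^{1/p}-b\,r_n^{1-1/p}\longrightarrow\infty.\qquad∎$$

The depth also determines the worst deviation of minimal points under convex perturbations, up to an additive error. With $d_H$ denoting the Hausdorff distance, put
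$$\omega(r)=\sup\{d(a,Min_A)\mid a\in A,\ \rho_A(a)<r\},$$
$$\Omega(t)=\sup\{d(y,Min_A)\mid y\in Min_C,\ C\text{ closed and convex},\ d_H(A,C)<t\}.$$

**Proposition 5.2** *If $A$ is a bounded closed convex set in a Banach space and $Min_A\ne\emptyset$, then $|\Omega(t)-\omega(2t)|\le t$ for all $t>0$.*

*Proof.* Let $C$ be closed and convex, $d_H(A,C)<t'<t$ and $y\in Min_C$. The proof of Theorem 4.1(i) gives $\rho_A(y)\le t'$. Choose $a\in A$ with $\|a-y\|\le t'$. Then $\rho_A(a)<2t$. Hence $\Omega(t)\le\omega(2t)+t$.

Conversely, let $a\in A$ and $\rho_A(a)<r<2t$. Take $z$ from Proposition 5.1(ii) and put $w=(z-a)/2$. The set $\operatorname{conv}(A\cup\{z\})-w$ is within Hausdorff distance $r/2$ of $A$, and $a+w$ is a minimal point of it. Hence $\Omega(t)\ge\omega(2t)-t$. ∎

## 6. Necessity of the conditions on the perturbation

We first move a map away from the cone. The general position argument on the nerve of a cover is a standard method in the theory of homotopy negligible sets; compare Toruńczyk (1978).

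**Proposition 6.1** *Let $X$ be a metric space, and let $\varphi:X\to Y$ and $\tau:X\to(0,\infty)$ be continuous. Suppose that $\operatorname{codim}\mathcal K=\infty$, or that $X=\Delta_j$ with $j<\operatorname{codim}\mathcal K$. Then there is a continuous $\psi:X\to Y$ with*
$$\|\psi(x)-\varphi(x)\|\le3\tau(x),\qquad d(\psi(x),\mathcal K)\ge\tau(x)\qquad(x\in X).$$

*Proof.* **Step 1.** We construct a continuous $\psi_0:X\to Y\setminus\mathcal K$ with $\|\psi_0-\varphi\|\le\tau$.

Take a locally finite cover of $X$ by nonempty open sets $O_i$ with
$$\operatorname{diam}\varphi(O_i)<\varepsilon_i:=\tfrac12\inf_{O_i}\tau,$$
and a subordinate partition of unity $(\lambda_i)$. If $X=\Delta_j$, use the open stars of a fine triangulation, so that no point lies in more than $j+1$ of the sets.

Consider the finite nonempty index sets $\sigma$ for which $O_\sigma=\bigcap_{i\in\sigma}O_i$ is nonempty. For each, fix $x_\sigma\in O_\sigma$, and let $B_\sigma$ be the ball with centre $\varphi(x_\sigma)$ and radius $\min_{i\in\sigma}\varepsilon_i$. By induction on $|\sigma|$ we choose $z_\sigma\in B_\sigma$ such that
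$$\operatorname{conv}\{z_{\sigma_0},\dots,z_{\sigma_d}\}\cap\mathcal K=\emptyset\quad\text{whenever }\sigma_0\subsetneq\dots\subsetneq\sigma_d=\sigma.\tag{2}$$

Let $P$ be the convex hull of the points already assigned to a nonempty chain of proper subsets of $\sigma$. It is compact and disjoint from $\mathcal K$. Its span has dimension at most $|\sigma|-1<\operatorname{codim}\mathcal K$. Since $P$ has positive distance from $\mathcal K$, there is $\delta>0$ such that $(1-\lambda)w+\lambda z\notin\mathcal K$ for $w\in P$, $z\in B_\sigma$ and $0\le\lambda<\delta$. Consequently, if $z\in B_\sigma$ and $\operatorname{conv}(P\cup\{z\})$ meets $\mathcal K$, then
$$z\in\mathcal K-[0,1/\delta]P .$$
By Proposition 2.3 this set is closed and nowhere dense, and so is $\mathcal K$. There are finitely many such chains. So we can choose $z_\sigma\in B_\sigma$ outside all these sets, and (2) follows.

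Now use the coordinates of the barycentric subdivision,
$$w_\sigma(x)=|\sigma|\Big(\min_{i\in\sigma}\lambda_i(x)-\sup_{i\notin\sigma}\lambda_i(x)\Big)^+,\qquad\sup\emptyset=0 .$$
These functions are continuous and form a locally finite family. Arranging the $\lambda_i(x)$ in decreasing order shows that $\sum_\sigma w_\sigma(x)=1$, and that the sets $\sigma$ with $w_\sigma(x)>0$ form a chain. For these $\sigma$ we have $x\in O_\sigma$, so $\|z_\sigma-\varphi(x)\|\le\tau(x)$. By (2), the map $\psi_0=\sum_\sigma w_\sigma z_\sigma$ has the required properties.

**Step 2.** Each point of $X$ has a neighbourhood on which $\|\psi_0-k\|<2d(\psi_0,\mathcal K)$ for one fixed $k\in\mathcal K$. A partition of unity then gives a continuous $k:X\to\mathcal K$ with
$$0<b(x):=\|\psi_0(x)-k(x)\|\le2d(\psi_0(x),\mathcal K).$$
Put $\psi=\psi_0+2\tau(\psi_0-k)/b$. Then $\|\psi-\varphi\|\le3\tau$ and $\psi_0=(b\psi+2\tau k)/(b+2\tau)$. Since $d(\cdot,\mathcal K)$ is convex,
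$$\frac b2\le d(\psi_0,\mathcal K)\le\frac b{b+2\tau}\,d(\psi,\mathcal K).$$
Hence $d(\psi,\mathcal K)\ge\tau$. ∎

The next construction controls the Lipschitz constant. It uses a shift, as does the fixed point free map of Kakutani (1943), but applies it only to the tail of a sequence.

**Proposition 6.2** *Let $1<\nu<\infty$ and $\varepsilon,t>0$. There is a $(1+\varepsilon)$-Lipschitz map $G:\ell^\nu\to\ell^\nu$ with $G(0)=0$ and $\sup\|G\|\le t$, such that $\xi+G(\xi)\le0$ coordinatewise only for $\xi=0$.*

*Proof.* Fix an integer $N\ge1$ with $6(N+2)^{1/\nu}/N\le\varepsilon$, and put $\eta=2^{-N}t$. Define $\chi=1$ on $[0,\eta]$, $\chi=0$ on $[t,\infty)$, and
$$\chi(s)=1-N^{-1}\log_2(s/\eta)\qquad(\eta\le s\le t).$$
For $\xi\in\ell^\nu_+$ put
$$R_n(\xi)=\Big(\sum_{i\ge n}\xi_i^\nu\Big)^{1/\nu},\qquad H(\xi)_n=\xi_n\,\chi(R_n(\xi)).$$
Since $H(\xi)_n=0$ unless $R_n(\xi)<t$, we have $\|H(\xi)\|\le t$.

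Let $\xi,\xi'\in\ell^\nu_+$ and $\delta=\|\xi-\xi'\|\le\eta/2$. Then $|R_n(\xi)-R_n(\xi')|\le\delta$. So $\chi(R_n(\xi))=\chi(R_n(\xi'))$ unless $R_n(\xi)\in[\eta/2,2t]$. In the latter case, every $s\ge\eta$ between $R_n(\xi)$ and $R_n(\xi')$ satisfies $s\ge R_n(\xi)/2$. Therefore
$$|\chi(R_n(\xi))-\chi(R_n(\xi'))|\le\frac{3\delta}{N\,R_n(\xi)} .$$
The interval $[\eta/2,2t]$ is a union of $N+2$ intervals $[b,2b]$. For each of them,
$$\sum_{n:\,R_n(\xi)\in[b,2b]}\frac{\xi_n^\nu}{R_n(\xi)^\nu}\le\frac{(2b)^\nu}{b^\nu}=2^\nu .$$
It follows that
$$\|H(\xi)-H(\xi')\|\le\delta+\frac{6(N+2)^{1/\nu}}{N}\,\delta\le(1+\varepsilon)\delta .$$
By subdividing segments, $H$ is $(1+\varepsilon)$-Lipschitz on $\ell^\nu_+$.

For $\xi\in\ell^\nu$ put $\hat\xi_n=\min\{|\xi_n|,\eta\}$. Define $G(\xi)_1=0$ and $G(\xi)_{n+1}=H(\hat\xi)_n$. Then $G(0)=0$, and $G$ inherits both bounds from $H$.

Suppose that $\xi+G(\xi)\le0$. Then $|\xi_{n+1}|\ge H(\hat\xi)_n$ for all $n$. For large $n$ the right side equals $|\xi_n|$. Since $\xi_n\to0$, the sequence $\xi$ has finite support. If $n$ were its last nonzero index, then $R_n(\hat\xi)=\hat\xi_n\le\eta$. This would give $0=|\xi_{n+1}|\ge\hat\xi_n>0$. Hence $\xi=0$. ∎

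We apply this proposition under the following assumption.

(L) Either $Y$ is a Hilbert space and $\operatorname{codim}\mathcal K=\infty$, or $Y$ is an infinite-dimensional space $L^\nu$, $1<\nu<\infty$, and $\mathcal K$ is its positive cone.

**Theorem 6.1** *Let $A$ be a closed convex set in a normed space $Y$, let $y_0\in Min_A$ be nondegenerate, and let $q>0$. In each case below there is $\Gamma:R\rightrightarrows Y$ of the stated type, with $\Gamma(0)=A$, for which $M$ is not Hölder calm of any order at $(0,y_0)$.*

(i) *If $j<\operatorname{codim}\mathcal K$: a mapping with closed values satisfying (H1), (H2) and $(\mathrm{H2})_j$ on $V=Y$ with order $q$.*

(ii) *If $\operatorname{codim}\mathcal K=\infty$: a continuous deformation of order $q$.*

(iii) *If (L) holds and $\kappa>1$: a $\kappa$-Lipschitz deformation of order $q$.*

*Proof.* Given $a\in A$ and $t>0$, we first construct a perturbed set $C(a,t)$ of the stated type, with errors at most $t$, in which $a$ is minimal. By translation assume $a=0$. We apply Proposition 6.1 to the cone $-\mathcal K$.

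(i) Put $\tau=t/4$ and
$$C(0,t)=\{0\}\cup\{x\mid d(x,A)\le3\tau,\ d(x,-\mathcal K)\ge\tau\}.$$
This set is closed, lies in $A+tB$, and has $0$ as a minimal point. By Proposition 6.1, each affine map $\Delta_j\to A$ is within $t$ of a continuous map into $C(0,t)$. Constant maps give $A\subset C(0,t)+tB$.

(ii) Apply Proposition 6.1 with $X=Y\setminus\{0\}$, $\varphi(x)=x$ and $\tau(x)=\frac t3\min\{1,\|x\|\}$. The map $h=\psi-I$ is bounded by $t$ and extends continuously by $h(0)=0$. For $x\ne0$ we have $x+h(x)\notin-\mathcal K$. Take $C(0,t)=(I+h)(A)$.

(iii) Let $0<\varepsilon<1$. We claim that there are linear operators $T:Y\to\ell^\nu$ and $Z:\ell^\nu\to Y$, with $\nu=2$ in the Hilbert case, such that
$$TZ=I,\qquad T(\mathcal K)\subset\ell^\nu_+,\qquad\|T\|,\|Z\|\le(1-\varepsilon)^{-1/2}.$$
In $L^\nu$, take nonnegative unit vectors $g_n$ with disjoint supports. Put $Z\xi=\sum\xi_ng_n$ and $(Tx)_n=\int x\,g_n^{\nu-1}$. Both operators have norm one.

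In the Hilbert case, let $F$ be a finite-dimensional subspace and let $b>0$. By Proposition 2.3, some $z\in B$ lies outside the closed convex set $\mathcal K+(bB\cap F)$. Separation gives a unit vector $f\in\mathcal K^*$ with
$$-1\le\langle f,z\rangle<-b\,\|f|_F\|.$$
Thus $\|f|_F\|<1/b$. We can therefore choose unit vectors $f_1,f_2,\ldots\in\mathcal K^*$ with $|\langle f_n,f_i\rangle|\le\varepsilon4^{-n}$ for $i<n$. Their Gram matrix is within $\varepsilon$ of the identity in operator norm. So $Tx=(\langle f_n,x\rangle)_n$ and $Z=T^*(TT^*)^{-1}$ satisfy the claim.

Take $G$ from Proposition 6.2 with $t/2$ in place of $t$. With $e_1$ the first unit vector of $\ell^\nu$, put
$$h(x)=Z\big(G(Tx)+\varepsilon\min\{\|x\|,t\}\,e_1\big).$$
Then $h(0)=0$. For small $\varepsilon$ the map $h$ is $\kappa$-Lipschitz and bounded by $t$. If $x+h(x)\in-\mathcal K$, then applying $T$ gives
$$Tx+G(Tx)+\varepsilon\min\{\|x\|,t\}\,e_1\le0 .$$
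Proposition 6.2 yields $Tx=0$, and the same inequality then yields $x=0$. Take $C(0,t)=(I+h)(A)$.

To finish, choose points of $A\setminus\operatorname{cl}Min_A$ converging to $y_0$. Let $(a_n)$ be a sequence in which each of them occurs infinitely often. Put $\Gamma(1/n)=C(a_n,n^{-q})$, and $\Gamma(u)=A$ for all other $u$. Every neighbourhood of $y_0$ then contains a point at positive distance from $M(0)$ which belongs to $M(1/n)$ for infinitely many $n$. This excludes calmness of every order. ∎

## 7. Characterization of Hölder calmness

**Theorem 7.1** *Let $A$ be a closed convex set in a Banach space $Y$, let $y_0\in Min_A$ be nondegenerate, and let $p\ge1$, $q>0$. Call a class of mappings $\Gamma$ with $\Gamma(u_0)=A$, over arbitrary normed parameter spaces, stable if $M$ is Hölder calm of order $q/p$ at $(u_0,y_0)$ for each of its members.*

(i) *The class of mappings with closed convex values satisfying (H1) and (H2) with order $q$ is stable if and only if $(C_p)$ holds.*

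(ii) *For an integer $j\ge0$, the class of mappings satisfying (H1) and $(\mathrm{H2})_j$ with order $q$ is stable if and only if $(C_p)$ holds and $j\ge\operatorname{codim}\mathcal K$.*

(iii) *Let $A$ be bounded. The class of continuous deformations of order $q$ is stable if and only if $(C_p)$ holds and $\operatorname{codim}\mathcal K<\infty$.*

(iv) *Let $A$ be bounded with nonempty interior, assume (L), and let $\kappa>0$. The class of $\kappa$-Lipschitz deformations of order $q$ is stable if and only if $(C_p)$ holds and $\kappa\le1$.*

*Proof.* By Proposition 2.1, condition $(C_p)$ can be used on any neighbourhood of $y_0$. Sufficiency in (i) and (iv) then follows from parts (i) and (ii) of Theorem 4.1, since the spaces in (L) are uniformly convex. In (ii) it follows from Theorem 3.1, and in (iii) from Theorem 3.1 and Proposition 3.1(ii).

The necessity of $(C_p)$ follows from Theorem 5.1, combined in case (ii) with Proposition 3.1(i). The remaining conditions are necessary by Theorem 6.1. ∎

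**Example 7.1** Let $A$ be a bounded closed convex set in a Banach space. Suppose that, for some $\gamma>0$ and $p\ge2$,
$$\tfrac12(x+x')+\gamma\|x-x'\|^pB\subset A\qquad(x,x'\in A).$$
Let $a\in A$ and $\rho_A(a)<r$, and take $f$ from Proposition 5.1(i). Then
$$\gamma\|x-x'\|^p\le\tfrac12\big(f(x)+f(x')\big)-\inf_Af\qquad(x,x'\in A).$$
So minimizing sequences of $f$ converge to a unique minimizer $\eta\in Min_A$, and $2\gamma\|a-\eta\|^p\le r$. Hence $(C_p)$ holds with $c=2\gamma$ on any $V\supset A$, **for every cone** $\mathcal K$.

In particular, the minimal points of a Euclidean ball in $R^n$ are Hölder calm of order $q/2$ under every continuous deformation of order $q$. This includes cones with empty interior, which Example 5.1 of Bednarczuk (2002a) identifies as outside the scope of the dual approach.

**Example 7.2** Let $A$ be the unit ball of $L^\nu[0,1]$, $1\le\nu<\infty$, and let $\mathcal K$ be the positive cone. Then
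$$Min_A=\{y\le0\mid\|y\|=1\},\qquad A+\mathcal K=\{y\mid\|y^-\|\le1\}.$$
For $a\in A$ put $s=1-\|a^-\|$. Then $\rho_A(a)\ge s$, with equality if $a^-\ne0$. Moreover,
$$\|a^+\|\le d(a,Min_A)\le\|a^+\|+s,\qquad\|a^+\|^\nu\le1-(1-s)^\nu\le\nu s .$$
Thus $(C_\nu)$ holds at every minimal point, although $\mathcal K$ has infinite codimension. Closed convex perturbations of order $q$ give calmness of order $q/\nu$.

Now let $\nu>1$. Since $\|a^+\|^\nu=1-(1-s)^\nu$ on the unit sphere, $\omega(r)\sim(\nu r)^{1/\nu}$ as $r\to0$. Proposition 5.2 gives the exact asymptotics
$$\Omega(t)\sim(2\nu t)^{1/\nu}\qquad(t\to0).$$
Calmness of order $q/\nu$ also holds for every 1-Lipschitz deformation of order $q$. For each $\kappa>1$ and each minimal point, some $\kappa$-Lipschitz deformation of order $q$ destroys calmness of every order at that point.

## References

BEDNARCZUK E.M. (2002a) Hölder-like properties of minimal points in vector optimization. *Control and Cybernetics* **31**, No. 3.

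BEDNARCZUK E.M. (2002b) Upper Hölder continuity of minimal points. *J. Convex Anal.* **9**, 327–338.

BEDNARCZUK E.M. (2007) Stability analysis for parametric vector optimization problems. *Dissertationes Math.* **442**, 1–126.

BORWEIN J., LUCET Y. and MORDUKHOVICH B. (2000) Compactly epi-Lipschitzian convex sets and functions in normed spaces. *J. Convex Anal.* **7**, 375–393.

BROWDER F.E. (1965) Nonexpansive nonlinear operators in a Banach space. *Proc. Nat. Acad. Sci. USA* **54**, 1041–1044.

DUREA M. and FLOREA E.-A. (2023) Conic cancellation laws and some applications. arXiv:2307.07185.

EKELAND I. (1974) On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353.

HAN Y. (2026) Directional derivatives and error bounds of merit functions in vector optimization. arXiv:2607.18781.

HU X.-F. and XUE X.-W. (2016) Upper Hölder continuity of parametric vector optimization problems. *J. Inequal. Appl.* **2016**, article 314.

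KAKUTANI S. (1943) Topological properties of the unit sphere of a Hilbert space. *Proc. Imp. Acad. Tokyo* **19**, 269–271.

LIU C.G., NG K.F. and YANG W.H. (2009) Merit functions in vector optimization. *Math. Program.* **119**, 215–237.

LUCCHETTI R. and MIGLIERINA E. (2004) Stability for convex vector optimization problems. *Optimization* **53**, 517–528.

MIGLIERINA E. and MOLHO E. (2005) Convergence of minimal sets in convex vector optimization. *SIAM J. Optim.* **15**, 513–526.

RÅDSTRÖM H. (1952) An embedding theorem for spaces of convex sets. *Proc. Amer. Math. Soc.* **3**, 165–169.

TORUŃCZYK H. (1978) Concerning locally homotopy negligible sets and characterization of $l_2$-manifolds. *Fund. Math.* **101**, 93–110.

UDERZO A. (2023) Conditions for the stability of ideal efficient solutions in parametric vector optimization via set-valued inclusions. *J. Global Optim.* **85**, 917–940.

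XUE X. (2020) Coderivatives and Aubin property of efficient point and efficient solution set-valued maps in parametric vector optimization. *J. Inequal. Appl.* **2020**, article 231.
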